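# A Short Analysis of Scale-Invariant Unconstrained Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the two scale-invariant algorithms of Kotłowski (2017) for online linear prediction with unbounded instances and comparators. We derive both regret bounds, over the whole range of the parameter, from a single one-step lemma. The original analysis uses rank-one update formulas for the pseudoinverse, a scalar inequality checked numerically on thirteen intervals, and two imported lemmas. Ours is self-contained, can be checked by hand, and never distinguishes the trials in which the rank of the data increases. We also give a short proof of the accompanying lower bound. It shows that one misprinted coefficient in the original upper bound has to be corrected, and that the corrected value is optimal.

**Keywords:** online learning, scale invariance, unconstrained online learning, potential function, regret bound.

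## 1. Introduction

We study online prediction with linear models. In trial $t$ the learner sees an instance $x_t\in\mathbb R^d$, predicts $x_t^\top w_t$, and pays a convex Lipschitz loss. It competes with a fixed vector $u\in\mathbb R^d$, and nothing is assumed about the size of $x_t$ or $u$. A change of basis leaves the class of linear predictors intact, so it is natural to ask that it leave the learner's predictions intact too.

Kotłowski (2017) gave one algorithm that is invariant under rescaling of the coordinates, and another that is invariant under all invertible linear maps. For the second, his analysis yields

$$
\operatorname{regret}_T(u)\le \|u\|_{S_T}\sqrt{\alpha\log\big(1+\alpha\|u\|_{S_T}^2\big)+\Gamma_T}+1 .
$$

Here $\|u\|_{S_T}^2=\sum_t(x_t^\top u)^2$, the parameter $\alpha>9/8$ is arbitrary, and $\Gamma_T$ is logarithmic in the size of the instances. This result, including the estimate of $\Gamma_T$, is our main target (Theorem 6). We also prove the other two theorems of that paper, the coordinate-wise bound (Theorem 3) and the lower bound (Theorem 4).

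The algorithms, their potentials, and the plan of telescoping a potential are Kotłowski's. Our contribution is to replace each technical part of the analysis by an argument of a few lines.

| Step | Original proof | Present proof |
|---|---|---|
| Decrease of the matrix potential | Two pseudoinverse update formulas, depending on the rank | One use of Cauchy–Schwarz |
| Coordinate-wise potential | Separate lemma, with a reduction to extreme gradients and a three-case maximization | The same lemma and a convex combination |
| $e^x-x\le e^{9x^2/16}$ | Three analytic cases and thirteen numerically checked intervals | Comparison of two power series |
| Eliminating the comparator | Conjugation with respect to a seminorm, and a cited lemma | The same Cauchy–Schwarz inequality, and $y\le e^y$ |
| Estimate of $\Gamma_T$ | Cited theorem | One telescoping sum |

The arXiv version of the original theorem prints $\log(\alpha)\,\Gamma_T$ where we have $\Gamma_T$, owing to a slip in the last line of its derivation. For $\alpha\ge e$ our bound implies the printed one. For $\alpha<e$ the printed one is false, as we show in Section 4.2.

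### 1.1 Related work

The closest earlier proof is that of Kotłowski (2017), and we know of no other proof of his two upper bounds. Later work analyzes different algorithms. Kempka et al. (2019) and Mhammedi and Koolen (2020) obtain coordinate-wise invariance with bounds that also adapt to the gradients. The full-matrix method of the latter paper regularizes with a multiple of the identity, so it is not invariant under general linear maps. The full-matrix bound of Cutkosky and Orabona (2018) assumes a known bound on the gradients.

Several of our ingredients have precedents. Passing from a potential to a regret bound is the regret–reward duality of Streeter and McMahan (2012) and McMahan and Orabona (2014). The scalar content of Lemma 1 is a conjugate bound of Orabona and Pál (2016). The inequality $e^x-x\le e^{9x^2/16}$ is also used for martingale tail bounds (Lan et al., 2012). The Cauchy–Schwarz step in Lemma 2 is the usual follow-the-regularized-leader comparison for the forecaster of Vovk (2001) and Azoury and Warmuth (2001), as in Orabona et al. (2015). We write it so that no matrix has to be invertible.

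The original estimate of $\Gamma_T$ is due to Luo et al. (2016). The sharper estimate in Lemma 5 also follows from Gaillard et al. (2019, Appendix D), and our proof of it adapts the standard log-determinant argument (Hazan et al., 2007). Our lower bound uses the classical binary-search adversary for thresholds (Littlestone, 1988). Chen et al. (2026) prove closely related lower bounds for self-normalized martingales, and we claim no priority for the constant in Theorem 4. None of these results is assumed below.

## 2. Problem Setup

In each trial $t=1,\dots,T$, the learner receives $x_t$, chooses $w_t$, and predicts $\hat y_t=x_t^\top w_t$. It then observes $y_t$ and pays $\ell(y_t,\hat y_t)$, where $\ell$ is convex and $1$-Lipschitz in its second argument. Let $g_t\in[-1,1]$ be a subderivative at $\hat y_t$, selected by a fixed rule, and put

$$
h_t=-\sum_{j\le t}g_jx_j,\qquad S_t=\sum_{j\le t}x_jx_j^\top,\qquad \|u\|_{S_t}=\sqrt{u^\top S_tu},
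$$

with $h_0=0$ and $S_0=0$. By convexity,

$$
\operatorname{regret}_T(u):=\sum_{t=1}^T\big(\ell(y_t,\hat y_t)-\ell(y_t,x_t^\top u)\big)\le\sum_{t=1}^T g_tx_t^\top w_t+h_T^\top u. \tag{1}
$$

Writing $\dagger$ for the Moore–Penrose pseudoinverse, we work with four scalars:

$$
q_t=h_t^\top S_t^\dagger h_t,\qquad p_t=h_{t-1}^\top S_t^\dagger h_{t-1},\qquad z_t=x_t^\top S_t^\dagger h_{t-1},\qquad \rho_t=x_t^\top S_t^\dagger x_t. \tag{2}
$$

The range of $S_t$ is the span of $x_1,\dots,x_t$, so it contains $h_t$. The Cauchy–Schwarz inequality for the semidefinite form $S_t$, with $S_t^\dagger S_tS_t^\dagger=S_t^\dagger$, therefore gives

$$
h_t^\top u=(S_t^\dagger h_t)^\top S_tu\le\sqrt{q_t}\,\|u\|_{S_t}\qquad\text{for all } u\in\mathbb R^d,\ t\ge0. \tag{3}
$$

Throughout, $\alpha\ge 9/8$ and $\theta=\frac{9}{8\alpha}\le1$.

## 3. Coordinate-wise Scale Invariance

We begin with invariance under a separate rescaling of each feature. The two lemmas of this section hold in every dimension, for arbitrary $x_t$ and $g_t\in[-1,1]$, and we use them again in Section 4.

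### 3.1 Motivation

The comparator enters (1) only through $h_T^\top u$. The first lemma trades this term for an exponential of $q_T$.

**Lemma 1.** *For all $u\in\mathbb R^d$ and $\beta>0$,*

$$
h_T^\top u\le\|u\|_{S_T}\sqrt{\alpha\log\big(1+\alpha\beta^2\|u\|_{S_T}^2\big)}+\frac1\beta\, e^{\frac{q_T}{2\alpha}}.
$$

The proof is in Appendix A. The learner should therefore keep the sum of its linearized loss and this exponential small. The second lemma describes how the exponential changes in one trial.

**Lemma 2.** *For every $t\ge1$,*

$$
\frac{g_tz_t}{\alpha}\,e^{\frac{p_t}{2\alpha}}+e^{\frac{q_t-g_t^2\rho_t}{2\alpha}}\;\le\; e^{\frac{p_t+\theta z_t^2}{2\alpha}}\;\le\; e^{\frac{q_{t-1}}{2\alpha}}.
$$

The proof is in Appendix B. To analyze either algorithm, we multiply Lemma 2 by the factor that turns its first term into the algorithm's linearized loss.

### 3.2 The algorithm

Let $\alpha>9/8$, so that $\theta<1$, and define

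$$
s_{t,i}=\Big(\sum_{j\le t}x_{j,i}^2\Big)^{1/2},\qquad \kappa(\alpha)=e^{\frac1{2(\alpha-9/8)}}=e^{\frac1{2\alpha(1-\theta)}}.
$$

**Algorithm 1** (Kotłowski, 2017). After receiving $x_t$, set $w_{t,i}=0$ if $s_{t,i}=0$, and otherwise set

$$
w_{t,i}=\frac1{\alpha td}\exp\Big(\frac{h_{t-1,i}^2+x_{t,i}^2}{2\alpha s_{t,i}^2}\Big)\frac{h_{t-1,i}}{s_{t,i}^2}.
$$

Fix $i$, and in this subsection form the scalars (2) from the one-dimensional instances $x_{t,i}$. Then $\rho_t\in[0,1]$ and

$$
x_{t,i}w_{t,i}=\frac{z_t}{\alpha td}\,e^{\frac{p_t+\rho_t}{2\alpha}},\qquad z_t^2=\rho_tp_t,\qquad p_t=(1-\rho_t)q_{t-1}.
$$

These identities also hold when $s_{t-1,i}=0$, since then all their sides vanish. They imply

$$
p_t+\theta z_t^2+\rho_t\le\big(1-(1-\theta)\rho_t\big)\,q_{t-1}+(1-\theta)\rho_t\cdot\frac1{1-\theta}\le\max\Big\{q_{t-1},\frac1{1-\theta}\Big\}.
$$

Multiply the first inequality of Lemma 2 by $e^{\rho_t/(2\alpha)}$ and use $g_t^2\le1$. This gives

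$$
td\cdot g_tx_{t,i}w_{t,i}+e^{\frac{q_t}{2\alpha}}\le\max\Big\{e^{\frac{q_{t-1}}{2\alpha}},\,\kappa(\alpha)\Big\}.
$$

For $t=1$ the maximum is $\kappa(\alpha)$, because $q_0=0$. Hence the potential defined by $\psi_0=0$ and $\psi_t=\frac1{td}e^{q_t/(2\alpha)}$ satisfies

$$
g_tx_{t,i}w_{t,i}+\psi_t\le\psi_{t-1}+\frac{\kappa(\alpha)}{td}\qquad(t\ge1).
$$

Summing over the trials yields $\sum_t g_tx_{t,i}w_{t,i}\le\frac{\kappa(\alpha)}d(1+\log T)-\psi_T$. Add the one-dimensional case of Lemma 1 with $\beta=Td$, which cancels $\psi_T$. Summing over $i$ and using (1) proves:

**Theorem 3.** *For every $\alpha>9/8$, every data sequence and every $u\in\mathbb R^d$, Algorithm 1 satisfies*

$$
\operatorname{regret}_T(u)\le\sum_{i=1}^d|u_i|s_{T,i}\sqrt{\alpha\log\big(1+\alpha d^2T^2u_i^2s_{T,i}^2\big)}+\kappa(\alpha)(1+\log T).
$$

## 4. Full Scale Invariance

We now allow every invertible map $x_t\mapsto Ax_t$, and measure the comparator by $\|u\|_{S_T}$.

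### 4.1 Lower bound

By (1) and Cauchy–Schwarz, always predicting zero gives regret at most $\|u\|_{S_T}\sqrt T$. In two or more dimensions, this cannot be improved in the worst case.

**Theorem 4.** *Let $d\ge2$, $T\ge1$, $\varepsilon\in(0,1)$ and $\beta\ge0$, and take the linear loss $\ell(y,\hat y)=y\hat y$ with $y\in\{-1,1\}$. For every algorithm there are a data sequence and a comparator $u$ with $\|u\|_{S_T}=\beta$ such that*

$$
\operatorname{regret}_T(u)\ge(1-\varepsilon)\,\|u\|_{S_T}\sqrt T .
$$

The proof is in Appendix C. The lower bound of Kotłowski (2017) is the case $1-\varepsilon=1/\sqrt2$.

### 4.2 The algorithm

Let $\Gamma_t=\sum_{j\le t}g_j^2\rho_j$, with $\Gamma_0=0$.

**Algorithm 2** (Kotłowski, 2017). After receiving $x_t$, set

$$
w_t=\frac1\alpha\exp\Big(\frac{p_t-\Gamma_{t-1}}{2\alpha}\Big)S_t^\dagger h_{t-1}.
$$

Its invariance is verified in Appendix D. Multiplying Lemma 2 by $e^{-\Gamma_{t-1}/(2\alpha)}$ gives

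$$
g_tx_t^\top w_t+e^{\frac{q_t-\Gamma_t}{2\alpha}}\le e^{\frac{q_{t-1}-\Gamma_{t-1}}{2\alpha}}.
$$

This telescopes to $\sum_tg_tx_t^\top w_t\le1-e^{(q_T-\Gamma_T)/(2\alpha)}$. Add Lemma 1 with $\beta=e^{\Gamma_T/(2\alpha)}$. The exponentials cancel, and (1) leaves

$$
\operatorname{regret}_T(u)\le\|u\|_{S_T}\sqrt{\alpha\log\big(1+\alpha\|u\|_{S_T}^2e^{\Gamma_T/\alpha}\big)}+1. \tag{4}
$$

Since $\Gamma_T\ge0$, the expression under the root is at most $\alpha\log(1+\alpha\|u\|_{S_T}^2)+\Gamma_T$.

It remains to estimate $\Gamma_T\le\sum_t\rho_t$. Let $r$ be the rank of $S_T$. If $r=0$, then $\Gamma_T=0$. Otherwise, let $\lambda^*$ be the smallest nonzero eigenvalue occurring in any of $S_1,\dots,S_T$, and put $M=\sum_t\|x_t\|^2/\lambda^*$.

**Lemma 5.** *If $r\ge1$, then $\sum_{t=1}^T\rho_t\le r+r\log(M/r)$.*

The proof is in Appendix E. For $c=r(r+1)/2\ge r$, Bernoulli's inequality gives $M/r\le(1+M/c)^{c/r}$, and so $r\log(M/r)\le c\log(1+M/c)$. We have proved:

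**Theorem 6.** *For every $\alpha\ge9/8$, every data sequence and every $u\in\mathbb R^d$, Algorithm 2 satisfies (4), and hence*

$$
\operatorname{regret}_T(u)\le\|u\|_{S_T}\sqrt{\alpha\log\big(1+\alpha\|u\|_{S_T}^2\big)+\Gamma_T}+1 .
$$

*Moreover, if $r\ge1$, then*

$$
\Gamma_T\le r+r\log\frac{\sum_t\|x_t\|^2}{r\lambda^*}\le r+\frac{r(r+1)}2\log\Big(1+\frac{2\sum_t\|x_t\|^2}{r(r+1)\lambda^*}\Big).
$$

**The coefficient of $\Gamma_T$.** Inequality (4) is exactly the bound that Kotłowski (2017) reaches before his last simplification. In the arXiv version, that step turns $\alpha\log e^{\Gamma_T/\alpha}=\Gamma_T$ into $\log(\alpha)\,\Gamma_T$. (The theorem there also omits the square on $g_t$ when restating $\Gamma_T$. We follow the definition used in the algorithm and its analysis.)

No coefficient $\gamma\in[0,1)$ is possible in front of $\Gamma_T$, for any algorithm. Indeed, $\rho_t\le1$ by Appendix D, so $\Gamma_T\le T$. Such a coefficient would bound the regret by $\sqrt{\gamma T}+O(1)$ whenever $\|u\|_{S_T}=1$. This contradicts Theorem 4 when $1-\varepsilon>\sqrt\gamma$ and $T$ is large. Thus the printed bound holds precisely when $\alpha\ge e$, in which case it follows from Theorem 6.

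## 5. Conclusions

Both regret bounds follow by multiplying Lemma 2 by a suitable factor, summing, and adding Lemma 1. The algorithms differ in how they pay for the term $\rho_t$. In one dimension it is absorbed at a cost of order $1/t$ per trial. In higher dimensions it accumulates in $\Gamma_T$, and Theorem 4 shows that the coefficient of $\Gamma_T$ cannot be lowered. It would be interesting to find an equally short analysis of the gradient-adaptive methods mentioned in Section 1.1.

## Appendix A. Proof of Lemma 1

Put $a=\beta\sqrt\alpha\,\|u\|_{S_T}$, $b=\sqrt{q_T/\alpha}$ and $c=\sqrt{\log(1+a^2)}$. By (3), $\beta h_T^\top u\le ab$, so it suffices to show $a(b-c)\le e^{b^2/2}$. This is clear if $b\le c$. If $b>c$, then $a^2\le e^{c^2}$ and the inequality $y\le e^y$ give

$$
a^2(b-c)^2\le e^{c^2+(b-c)^2}\le e^{b^2}.\qquad\blacksquare
$$

## Appendix B. Proof of Lemma 2

We first show that

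$$
e^x-x\le e^{9x^2/16}\qquad\text{for all }x\in\mathbb R. \tag{5}
$$

From $(x-\frac34)^2\ge0$ we get $x^{2k+1}\le\frac38x^{2k}+\frac23x^{2k+2}$. Applying this to every odd term in the series of $e^x-x$ gives

$$
e^x-x\le1+\frac9{16}x^2+\sum_{k\ge2}c_kx^{2k},\qquad c_k=\frac{2/3}{(2k-1)!}+\frac1{(2k)!}+\frac{3/8}{(2k+1)!}.
$$

It suffices to check that $c_k\le b_k:=(9/16)^k/k!$ for $k\ge2$. We have

$$
c_2=\frac{449}{2880}<\frac5{32}<\frac{81}{512}=b_2,\qquad \frac{c_{k+1}}{c_k}\le\frac1{2k(2k+1)}\le\frac9{16(k+1)}=\frac{b_{k+1}}{b_k},
$$

so (5) follows by induction.

Since $h_t=h_{t-1}-g_tx_t$, we have $q_t-g_t^2\rho_t=p_t-2g_tz_t$. The left side of the lemma therefore equals $e^{p_t/(2\alpha)}(e^x-x)$ with $x=-g_tz_t/\alpha$. As $9x^2/16\le\theta z_t^2/(2\alpha)$, the first inequality follows from (5).

For the second, let $v=S_t^\dagger h_{t-1}$. Then $\|v\|_{S_{t-1}}^2=v^\top S_tv-(x_t^\top v)^2=p_t-z_t^2$. By (3) at time $t-1$,

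$$
2p_t=2h_{t-1}^\top v\le2\sqrt{q_{t-1}}\,\|v\|_{S_{t-1}}\le q_{t-1}+p_t-z_t^2 .
$$

Hence $p_t+\theta z_t^2\le p_t+z_t^2\le q_{t-1}$. $\blacksquare$

## Appendix C. Proof of Theorem 4

We use two coordinates and set the others to zero. Let $K=2/\varepsilon$ and $\delta=1/(K-1)<1$. In trial $t$ the adversary presents

$$
x_t=\Big(K^t,\ \sum_{j<t}g_jK^{t-j}\Big),
$$

and then picks $y_t=g_t\in\{-1,1\}$ with $g_t\hat y_t\ge0$. The learner's loss is nonnegative, so $\operatorname{regret}_T(u)\ge h_T^\top u$ for all $u$. For $u=\big(-\sum_{j\le T}g_jK^{-j},\,1\big)$,

$$
-g_tx_t^\top u=1+g_t\sum_{j=t+1}^Tg_jK^{t-j}\in[1-\delta,\,1+\delta].
$$

Thus $h_T^\top u\ge(1-\delta)T$ and $0<\|u\|_{S_T}\le(1+\delta)\sqrt T$. Since $\frac{1-\delta}{1+\delta}=1-\varepsilon$, we obtain $h_T^\top u\ge(1-\varepsilon)\|u\|_{S_T}\sqrt T$. This inequality is preserved when $u$ is rescaled to have $\|u\|_{S_T}=\beta$. $\blacksquare$

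## Appendix D. Scale invariance of the algorithms

Let $X$ be the matrix with rows $x_1^\top,\dots,x_t^\top$. The numbers $x_i^\top S_t^\dagger x_j$ with $i,j\le t$ are the entries of $X(X^\top X)^\dagger X^\top$, the orthogonal projection onto the column space of $X$. In particular, $\rho_t\in[0,1]$.

For invertible $A$, the matrices $X$ and $XA^\top$ have the same column space, so these entries are invariant. Together with $g_1,\dots,g_{t-1}$ they determine $p_t$, $z_t$ and $\rho_t$. By induction on $t$, the quantities $\hat y_t$, $g_t$ and $\Gamma_t$ of Algorithm 2 are invariant. Applied to each coordinate, the same argument shows that Algorithm 1 is invariant under diagonal $A$. $\blacksquare$

## Appendix E. Proof of Lemma 5

Multiplying all instances by a positive constant changes neither $\rho_t$ nor $M$, so assume $\lambda^*=1$. Let $\Pi_t$ be the orthogonal projection onto the kernel of $S_t$, and let $P_t=S_t+\Pi_t$. Then $P_0=I$, $P_t\succeq I$ and $P_t^{-1}x_t=S_t^\dagger x_t$. The kernels decrease with $t$, so $\Pi_{t-1}-\Pi_t\succeq0$.

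Since $x_tx_t^\top=(P_t-P_{t-1})+(\Pi_{t-1}-\Pi_t)$,

$$
\begin{aligned}
\rho_t&=\operatorname{tr}\big(I-P_t^{-1}P_{t-1}\big)+\operatorname{tr}\big(P_t^{-1}(\Pi_{t-1}-\Pi_t)\big)\\
&\le\log\frac{\det P_t}{\det P_{t-1}}+\operatorname{tr}(\Pi_{t-1}-\Pi_t).
\end{aligned}
$$

For the first term we applied $1-\mu\le-\log\mu$ to the eigenvalues of $P_t^{-1}P_{t-1}$, which are positive. For the second we used $P_t^{-1}\preceq I$.

Summing over $t$ gives $\sum_t\rho_t\le\log\det P_T+r$. Finally, $\det P_T$ is the product of the $r$ nonzero eigenvalues of $S_T$, whose sum is $M$. By the arithmetic–geometric mean inequality, $\det P_T\le(M/r)^r$. $\blacksquare$
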